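# Tight Approximation Guarantees for Bregman k-means++

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard initialization for Bregman k-means is BREG++, which samples each new center in proportion to its divergence from the earlier ones. Sra, Jegelka and Banerjee [15] bounded its expected approximation ratio by $4\kappa(1+\kappa)(\ln K+2)$, where $\kappa$ is the ratio of an upper to a lower curvature bound. We determine the worst-case ratio up to absolute constants, jointly in $\kappa$ and $K$. It is $\Theta(\kappa^{3/4}\log K)$ if the curvature bounds hold everywhere, and $\Theta(\kappa^{3/4}\sqrt{\log(2\kappa)}\log K)$ if they hold on the convex hull of the data. Under the weakest assumption allowed in [15], it is $\Theta(\kappa^{5/4}\log K)$. The algorithm is unchanged, and the lower bounds survive any number of Lloyd iterations. We also obtain a tight bound for the KL divergence and a better guarantee for tensor clustering.

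## 1 Introduction

Bregman k-means [5] asks for $K$ centers that minimize the total divergence of the data to their nearest centers. It contains Euclidean k-means and information theoretic clustering as special cases. Lloyd-type iterations find only local optima, so the quality of the result depends on the initial centers.

For the Euclidean problem, Arthur and Vassilvitskii [4] showed that a simple random initialization gives an $O(\log K)$ approximation. Sra, Jegelka and Banerjee [15] extended it to divergences that satisfy

$$\sigma_1\|x-y\|^2\le B_f(x,y)\le\sigma_2\|x-y\|^2,\qquad 0<\sigma_1\le\sigma_2. \tag{1.1}$$

With $\kappa=\sigma_2/\sigma_1$, their main theorem [15, Theorem 2.5] states that the resulting algorithm, BREG++, has expected ratio at most $4\kappa(1+\kappa)(\ln K+2)$.

This bound gives no reason to sample with $B_f$. Ignoring $f$ and running Euclidean k-means++ already guarantees $O(\kappa\log K)$. We find the true dependence on $\kappa$ and show that, when (1.1) holds on the convex hull of the data, sampling with $B_f$ is better in the worst case by a polynomial factor.

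### 1.1 Results

The answer depends on where (1.1) is required. We consider three successively weaker assumptions on $f$ and the data set $\mathcal X$.

- **(A1)** The function $f$ is defined on $\mathbb R^d$, and (1.1) holds for all $x,y$.
- **(A2)** Inequality (1.1) holds for all $x,y\in\operatorname{conv}(\mathcal X)$.
- **(A3)** For $x\in\mathcal X$ and $z\in\operatorname{conv}(\mathcal X)$, we have $B_f(x,z)\ge\sigma_1\|x-z\|^2$ and $B_f(z,x)\le\sigma_2\|x-z\|^2$.

The first two are the global and restricted forms of condition (2.6) in [15]. The third is condition (2.7) there. We prove the following upper bounds (§2) and matching lower bounds for all $K\ge3$ (§3).

| Assumption | Upper bound on $E[J]/J_{\rm OPT}$ | Worst-case ratio |
|---|---|---|
| (A1) | $8\kappa^{3/4}(\ln K+2)$ | $\Theta(\kappa^{3/4}\log K)$ |
| (A2) | $8\kappa^{3/4}\sqrt{\ln(2+\sqrt\kappa)}\,(\ln K+2)$ | $\Theta(\kappa^{3/4}\sqrt{\log(2\kappa)}\log K)$ |
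| (A3) | $14\kappa^{5/4}(\ln K+2)$ | $\Theta(\kappa^{5/4}\log K)$ |

The lower bounds concern BREG++ and are not hardness results for the clustering problem. We have not optimized the absolute constants.

**Implications.** For the KL divergence on $[\gamma,1]^d$, the guarantee of BREG++ improves from $O(\gamma^{-2}\log K)$ to a tight $\Theta(\log(1/\gamma)\log K)$ (§4.1). For tensors of order $m$, the $O(m\kappa^3\log K)$ guarantee of [15] improves to $O(m\kappa^{5/4}\log K)$ when (1.1) holds on the interval spanned by the entries (§4.2).

### 1.2 Related work

#### 1.2.1 Clustering

Nock, Luosto and Kivinen [13] independently found essentially the same algorithm and analyzed it through a ratio of Hessian forms. Ackermann and Blömer [1] obtained $O(\mu^{-2}\log K)$ for $\mu$-similar divergences, which satisfy (A2) in a Mahalanobis norm with $\kappa=1/\mu$. To our knowledge, no published analysis of this seeding is sublinear in $\kappa$, and no matching lower bound in $\kappa$ was known.

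The approximation schemes of [1, 2] take time exponential in $K$. In polynomial time, one can obtain ratio $O(\kappa)$ by combining (1.1) with a constant-factor Euclidean algorithm such as [3]. Under (A1), our bound is asymptotically smaller whenever $\log K=o(\kappa^{1/4})$, and the seeding needs only $O(nK)$ divergence evaluations.

In the Euclidean case, the leading constant 8 of [4] was reduced to 5 by Makarychev, Reddy and Shan [12], and to about 2.618 by Kaplan and Naori [11]. Reddy [14] determined the exact ratio, which is $2\ln K+O(1)$. At $\kappa=1$ these results are sharper than ours.

We use several ideas from this literature. Our upper bound follows the three-step plan of [4, 15], with the potential function of Dasgupta [7] for the last step. Our lower bound uses the rare-outlier example of [12], with added singletons as in the "hub" instance of [14]. Drori [8] showed that standard inequalities for smooth convex functions can fail on a restricted domain, and this effect separates (A1) from (A2). Our contributions are the estimates that give the exponents $3/4$ and $5/4$, and the convex functions that attain them.

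#### 1.2.2 Co-clustering and tensor clustering

The papers [10, 15] cluster each mode of a tensor separately and combine the results. For Bregman divergences, their combination step loses a factor $\kappa$. We reduce this loss to $2\sqrt\kappa$ using the Efron–Stein inequality [9].

## 2 Bregman Clustering

### 2.1 Setup and Algorithm

Let $\mathcal X\subset\mathbb R^d$ consist of $n>K$ distinct points with weights $w_x>0$. Let $f$ be strictly convex and differentiable on an open convex set containing $\mathcal X$. Its gradient is then continuous. Write

$$B(x,y)=B_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

Given a set of centers $C$, put $D(x)=\min_{c\in C}B(x,c)$ and $J(\mathcal A)=\sum_{x\in\mathcal A}w_xD(x)$. The objective is $J=J(\mathcal X)$. Fix an optimal partition into $K$ nonempty clusters. Let $J_{\rm OPT}$ be its cost, and let $J_{\rm OPT}(\mathcal A)$ be the contribution of its cluster $\mathcal A$.

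Two standard identities follow by expanding the definition. If $\mathcal A$ has total weight $W$ and weighted mean $\mu$, then

$$\sum_{x\in\mathcal A}w_xB(x,z)=\sum_{x\in\mathcal A}w_xB(x,\mu)+W\,B(\mu,z). \tag{2.1}$$

In particular, the mean is the best center. Also,

$$B(y,c)=B(x,c)+B(y,x)+\langle\nabla f(x)-\nabla f(c),\,y-x\rangle. \tag{2.2}$$

**Algorithm.** BREG++ proceeds as follows.

1. Draw the first center from $\mathcal X$ with probability proportional to $w_x$.
2. Draw each of the other $K-1$ centers with probability proportional to $w_xD(x)$.
3. Run Lloyd iterations: assign points to their nearest centers, and move each center to the mean of its cluster.

Step 3 never increases $J$, so for the upper bounds we analyze only the first two steps.

### 2.2 Analysis

Scaling $f$ changes neither the algorithm nor its ratio, so we take $\sigma_1=1$ and $\sigma_2=\kappa$. We first bound how far $B$ is from being symmetric and from obeying a triangle inequality.

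**Lemma 2.1 (Asymmetry).** *For $x\in\mathcal X$ and $z\in\operatorname{conv}(\mathcal X)$ we have $B(z,x)\le s\,B(x,z)$, where $s=\sqrt\kappa$ under (A1) or (A2), and $s=2\sqrt\kappa-1$ under (A3). Under (A2), $x$ may be any point of $\operatorname{conv}(\mathcal X)$.*

*Proof.* Assume $z\ne x$, and let $\varphi(t)=B(x+t(z-x),x)/\|z-x\|^2$. This function is convex, and $\varphi(0)=\varphi'(0)=0$. Put

$$\beta=\varphi'(1)-\varphi(1)=B(x,z)/\|z-x\|^2\ge1 .$$

We must show that $\varphi(1)\le s\beta$.

Under (A2), adding (1.1) for the two orders of the arguments shows that the difference quotients of $\varphi'$ lie in $[2,2\kappa]$. Hence $\varphi(1)=\int_0^1(1-t)\varphi''\,dt$ and $\beta=\int_0^1t\varphi''\,dt$, with $2\le\varphi''\le2\kappa$ almost everywhere. For $\delta=1/(1+\sqrt\kappa)$, splitting the integral at $\delta$ gives

$$\varphi(1)-\sqrt\kappa\,\beta=\int_0^1\Big(1-\frac t\delta\Big)\varphi''(t)\,dt\le\kappa\delta-\frac{(1-\delta)^2}{\delta}=0 .$$

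Under (A3), the tangent to $\varphi$ at 1 gives

$$t\varphi(1)-(1-t)\beta\le\varphi(t)\le\kappa t^2\le\kappa t^2\beta .$$

Taking $t=\kappa^{-1/2}$ proves the claim. □

**Lemma 2.2 (Three points).** *For $x,y,c\in\mathcal X$,*

$$B(y,c)\le p\,B(x,c)+B(y,x)+2\sqrt{q\,B(x,c)}\,\|x-y\|,$$

*where*

$$(p,q)=\begin{cases}(1,\ \kappa)&\text{under (A1)},\\ (1,\ \kappa\ln(2+\sqrt\kappa))&\text{under (A2)},\\ (2\sqrt{\kappa s},\ \kappa s)&\text{under (A3), with }s=2\sqrt\kappa-1.\end{cases}$$

*Proof.* The case $x=c$ is trivial, so let $T=B(x,c)>0$. Put $g=\nabla f(x)-\nabla f(c)$.

*Case (A1).* By (2.2), $0\le B(x+v,c)\le T+\kappa\|v\|^2+\langle g,v\rangle$ for every $v$. The choice $v=-g/(2\kappa)$ gives the familiar bound $\|g\|^2\le4\kappa T$. Now apply (2.2) and Cauchy–Schwarz.

*Case (A2).* The point $x-g/(2\kappa)$ may lie outside the hull, so we work along the segment from $c$ to $x$ instead. We prove the inequality for all $x,y,c$ in the hull.

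First restrict $f$ to the affine span of $\mathcal X$. By continuity, it suffices to treat interior points of the hull. Convolution with a smooth probability kernel of small support preserves (1.1) on a neighborhood of their triangle, and the smoothed values and gradients converge to those of $f$. We may therefore assume that $f$ is smooth, with $2I\preceq\nabla^2f\preceq2\kappa I$ on that neighborhood.

Let $u=x-c$, $H_t=\nabla^2f(x-tu)$ and $h(t)=u^TH_tu$. Taylor's formula and Lemma 2.1 give

$$\int_0^1t\,h(t)\,dt=T,\qquad\int_0^1h(t)\,dt=T+B(c,x)\le T/\delta,$$

where again $\delta=1/(1+\sqrt\kappa)$. Two applications of Cauchy–Schwarz yield

$$\begin{aligned}\langle g,y-x\rangle&=\int_0^1u^TH_t(y-x)\,dt\le\sqrt{2\kappa}\,\|y-x\|\int_0^1\sqrt{h(t)}\,dt\\&\le\sqrt{2\kappa}\,\|y-x\|\Big(\int_0^1(t+\delta)h(t)\,dt\Big)^{1/2}\Big(\int_0^1\frac{dt}{t+\delta}\Big)^{1/2}\\&\le2\sqrt{\kappa T\ln(2+\sqrt\kappa)}\,\|y-x\|.\end{aligned}$$

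The claim follows from (2.2).

*Case (A3).* The function $\ell(z)=B(z,c)-B(z,x)$ is affine. Put $N=B(c,x)=-\ell(c)$ and $P=\sqrt\kappa\,\|y-c\|$. On the hull, $\ell(z)\le B(z,c)\le\kappa\|z-c\|^2$. At $z=c+t(y-c)$ this reads

$$t\,\ell(y)\le(1-t)N+t^2P^2\qquad(0<t\le1).$$

Choose $t=\sqrt N/P$ if $\sqrt N\le P$, and $t=1$ otherwise. In both cases $\ell(y)\le2P\sqrt N$. Finally, $N\le sT$ by Lemma 2.1, and $\|y-c\|\le\sqrt T+\|x-y\|$. Thus

$$\ell(y)\le2\sqrt{\kappa s}\,T+2\sqrt{\kappa sT}\,\|x-y\|.\qquad\square$$

We now turn to the three probabilistic steps. In the first two, $\mathcal A$ is an optimal cluster with weight $W$ and mean $\mu$. The points $x,y$ are drawn independently from $\mathcal A$ in proportion to their weights, and

$$j=E\,B(x,\mu)=J_{\rm OPT}(\mathcal A)/W,\qquad S=E\,B(x,y).$$

Conditioned on the first center falling in $\mathcal A$, the expected cost of $\mathcal A$ after that draw is $WS$.

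**Lemma 2.3 (First center).** *We have $S\le(1+s)j$ and $E\|x-y\|^2\le2j$.*

*Proof.* By (2.1) and Lemma 2.1, $S=j+E\,B(\mu,y)\le(1+s)j$. Also $E\|x-y\|^2=2E\|x-\mu\|^2\le2j$. □

The next lemma handles the later centers. We keep the square-root term of Lemma 2.2 intact until the end. Under (A1) it then contributes the geometric mean of $\kappa$ and $\sqrt\kappa$, which explains the exponent $3/4$.

**Lemma 2.4 (Other centers).** *Suppose that $p\ge0$ and nonnegative functions $R,Q$ satisfy*

$$B(y,c)\le p\,B(x,c)+R(x,y)+2\sqrt{B(x,c)\,Q(x,y)}\qquad\text{for all }x,y,c\in\mathcal X .$$

*Let $C\subseteq\mathcal X$ be a nonempty set of centers. Conditioned on the next center falling in $\mathcal A$, the new cost $J'(\mathcal A)$ satisfies*

$$E[J'(\mathcal A)]/W\le pS+E\,R+2\sqrt{S\cdot E\,Q}.$$

*Proof.* Let $\Phi=E\,D(x)$, which is positive whenever the conditioning event is possible. Let $G(y)=E_xB(x,y)$. Adding $y$ as a center leaves $J'(\mathcal A)/W\le\min\{\Phi,G(y)\}$. Therefore

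$$E[J'(\mathcal A)]/W\le E_y\Big[\frac{D(y)}{\Phi}\min\{\Phi,G(y)\}\Big]. \tag{2.3}$$

Apply the hypothesis with $c$ the center nearest to $x$, and average over $x$. By Cauchy–Schwarz,

$$D(y)\le p\,\Phi+E_xR(x,y)+2\sqrt{\Phi\,E_xQ(x,y)}.$$

Insert this into (2.3). For the three terms, bound the minimum by $G(y)$, $\Phi$ and $\sqrt{\Phi G(y)}$ respectively. We obtain

$$E[J'(\mathcal A)]/W\le E_y\Big[p\,G(y)+E_xR(x,y)+2\sqrt{G(y)\,E_xQ(x,y)}\Big].$$

Since $E_yG(y)=S$, Cauchy–Schwarz completes the proof. □

The third step is known [4, 7] and uses no geometry. We include Dasgupta's argument for completeness.

**Lemma 2.5.** *Suppose that, conditioned on any history and on the next center falling in an optimal cluster $\mathcal A$, the expected new cost of $\mathcal A$ is at most $\alpha J_{\rm OPT}(\mathcal A)$. Then $E[J]\le\alpha(\ln K+2)J_{\rm OPT}$.*

*Proof.* Call an optimal cluster covered once a center has been drawn from it. After $t$ draws, let $V_t$ be the cost of the covered clusters. Let $u_t$ and $U_t$ be the number and the cost of the others. Costs never increase, so $E[V_t]\le\alpha J_{\rm OPT}$.

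Exactly $m_t=u_t-(K-t)$ draws have fallen in clusters that were already covered. Put $\Psi_t=m_tU_t/u_t$, with $\Psi_t=0$ if $u_t=0$. Then $\Psi_1=0$ and $\Psi_K=U_K$.

Fix a history of length $t<K$. Suppose first that the next draw covers a new cluster. That cluster is selected in proportion to its cost, so its expected cost before the draw is at least $U_t/u_t$. Hence the average uncovered cost does not increase in expectation. As $m_t$ is unchanged, neither does $\Psi_t$.

Otherwise $\Psi_t$ increases by at most $U_t/u_t$, and this case has probability $V_t/(U_t+V_t)$. The expected increase is therefore at most $V_t/u_t\le V_t/(K-t)$. Summing,

$$E[J]\le E[V_K]+E[\Psi_K]\le\alpha\Big(1+\sum_{t=1}^{K-1}\frac1{K-t}\Big)J_{\rm OPT}\le\alpha(\ln K+2)J_{\rm OPT}.\qquad\square$$

Together these lemmas give our main upper bound.

**Theorem 2.6.** *The output of BREG++ satisfies $E[J]\le\alpha(\ln K+2)J_{\rm OPT}$, where*

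$$\alpha=\begin{cases}8\kappa^{3/4}&\text{under (A1)},\\8\kappa^{3/4}\sqrt{\ln(2+\sqrt\kappa)}&\text{under (A2)},\\14\kappa^{5/4}&\text{under (A3)}.\end{cases}$$

*Proof.* By Lemma 2.2, we may use Lemma 2.4 with $R(x,y)=B(y,x)$ and $Q(x,y)=q\|x-y\|^2$. Here $E\,R=S$. By Lemma 2.3, the hypothesis of Lemma 2.5 holds for every draw, including the first, with the constant

$$(p+1)(1+s)+2\sqrt{2q(1+s)}.$$

In all cases $1+s\le2\sqrt\kappa$. Under (A1) and (A2), the constant is thus at most $4\sqrt\kappa+4\kappa^{1/4}\sqrt q$, which gives the first two bounds. Under (A3), it is at most $2\sqrt\kappa+4\sqrt2\,\kappa^{5/4}+4\sqrt2\,\kappa\le14\kappa^{5/4}$. □

**Remark 2.7 (Mahalanobis).** After a linear change of variables, any Mahalanobis norm may be used in (1.1). The (A2) bound therefore applies to every $\mu$-similar divergence, with $\kappa=1/\mu$.

**Remark 2.8 (Separable divergences).** Suppose that $f(x)=\sum_if_i(x_i)$ and each $f_i$ satisfies (1.1) on the interval spanned by the $i$th coordinates of the data. Continue $f_i'$ outside that interval with slope $2\sigma_1$. This changes no divergence on the hull, and the extended function satisfies (A1).

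## 3 Lower Bounds

We show that all three bounds in Theorem 2.6 are tight. The task reduces to finding three points with suitable divergences.

### 3.1 Reduction to three points

**Lemma 3.1.** *Let $f_0$ be strictly convex and differentiable, and let $a,b,c$ be distinct points with $B_{f_0}(a,b)\ge B_{f_0}(a,c)$. Put*

$$\Gamma=B_{f_0}(b,c)/B_{f_0}(b,a).$$

*Let $K\ge3$, let $\phi$ be a strictly convex differentiable scalar function, and let $\nu_0\ne\nu_1$ lie in its domain. Define $f(u,v)=f_0(u)+\sum_{i=1}^{K-2}\phi(v_i)$.*

*Pad $a,b,c$ with $K-2$ coordinates equal to $\nu_0$. Obtain $z_i$ from $c$ by changing its $i$th new coordinate to $\nu_1$. Then the points $a,b,c,z_1,\dots,z_{K-2}$ can be weighted so that, after any number of Lloyd iterations,*

$$E[J]\ge\tfrac1{18}\,\Gamma\ln(K-1)\,J_{\rm OPT}.$$

*Proof.* Let $T=B(a,c)$ and $\theta=\frac T2\ln(K-1)$. Use the weights

$$w_c=M,\qquad w_a=1,\qquad w_b=\varepsilon,\qquad w_{z_i}=\theta/B(z_i,c).$$

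We will let $M\to\infty$ and then $\varepsilon\to0$. Choosing every point except $b$ as a center shows that $J_{\rm OPT}\le\varepsilon B(b,a)$.

The first center is $c$ with probability tending to 1, and we condition on this. By additivity of $f$, the point $c$ is strictly closer to $z_i$ than any other data point is. So $z_i$ has sampling mass $\theta$ until it is drawn. Neither $a$ nor $b$ prefers any $z_i$ to $c$. Since $B(a,b)\ge T$, the point $a$ has mass $T$ until it is drawn. The point $b$ has mass $\varepsilon B(b,c)$ until $a$ or $b$ is drawn.

Up to and including the draw of $a$, the points therefore appear in the order of independent exponential variables $\tau_a,\tau_b,\tau_1,\dots,\tau_{K-2}$ whose rates are these masses. Consider the event

$$F=\{\tau_b\le1/T<\tau_a\le2/T<\max_i\tau_i\}.$$

Since $e^{-2\theta/T}=1/(K-1)$,

$$\Pr(F)=\big(1-e^{-\varepsilon B(b,c)/T}\big)\,(e^{-1}-e^{-2})\Big(1-\big(1-\tfrac1{K-1}\big)^{K-2}\Big).$$

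The last factor is at least $1/2$.

On $F$, the point $a$ is preceded by $c$, by $b$, and by at most $K-3$ of the $z_i$. So $a,b,c$ all become centers, and the one point left out is some $z_i$. The resulting partition consists of $\{c,z_i\}$ and singletons.

The mean of $\{c,z_i\}$ tends to $c$ as $M\to\infty$. All nearest-center comparisons are strict, so for large $M$ Lloyd iterations leave this partition unchanged. Its cost is at least $\theta(1-o(1))$. Taking the two limits, the ratio is at least

$$\lim_{\varepsilon\to0}\frac{\theta\Pr(F)}{\varepsilon B(b,a)}\ge\frac{e^{-1}-e^{-2}}4\,\Gamma\ln(K-1)>\frac1{18}\,\Gamma\ln(K-1).\qquad\square$$

### 3.2 Constructions

**Theorem 3.2.** *For all $\kappa\ge1$ and $K\ge3$, each bound in Theorem 2.6 is attained up to an absolute constant factor by an instance with $K+1$ weighted points that satisfies the corresponding assumption. This holds after any number of Lloyd iterations.*

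*Proof.* We apply Lemma 3.1 with $\phi(v)=v^2$, $\nu_0=0$ and $\nu_1=1$. This padding preserves each of (A1)–(A3) when $\sigma_1=1$. It remains to construct $f_0,a,b,c$. In this proof $B$ denotes $B_{f_0}$.

*Case (A1).* Let $r=\kappa^{1/4}$. On the real line, take $c=-1/r$, $a=0$ and $b=1$. Let $f_0$ be continuously differentiable and piecewise quadratic, with

$$f_0''=2r^4\ \text{ on }[-1/r,0]\cup[1-r^{-2},1],\qquad f_0''=2\ \text{ elsewhere}.$$

Then (A1) holds. From $B(x,y)=\int_y^x(x-t)f_0''(t)\,dt$ we get

$$B(a,c)=r^2,\qquad B(a,b)\ge2r^2-1\ge r^2,\qquad B(b,a)\le2,\qquad B(b,c)\ge2r^3 .$$

Thus $\Gamma\ge r^3=\kappa^{3/4}$. This instance also settles (A2) and (A3) for bounded $\kappa$, so we now assume $\kappa\ge80$.

*Common form for (A2) and (A3).* Work in the plane with coordinates $(\xi,\eta)$. For parameters $r\ge2$ and $\rho>0$, take

$$a=(0,0),\qquad b=(0,1),\qquad c=(\rho,0),$$

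$$f_0(\xi,\eta)=\xi^2+\eta^2+r^4(\eta-1+r^{-2})_+^2+g(\xi,\eta).$$

Here $g$ will be convex and differentiable, with $g(c)=0$, $\nabla g(c)=0$, and a common tangent plane at $a$ and $b$. For any such $g$,

$$B(a,b)=2r^2,\qquad B(b,a)=2,\qquad B(a,c)=\rho^2+g(a),\qquad B(b,c)\ge g(b), \tag{3.1}$$

and

$$\|x-y\|^2\le B(x,y)\le(1+r^4)\|x-y\|^2+B_g(x,y). \tag{3.2}$$

*Case (A2).* Let $r=(\kappa/3)^{1/4}$, $\Lambda=2\ln r$ and $\rho=r/\sqrt{1+\Lambda}$. For $z>0$ and $u\in\mathbb R$, define

$$\psi(z,u)=\max_{0\le\lambda\le\Lambda}\{\lambda z-(e^\lambda-1)u\}=\begin{cases}0,&u\ge z,\\z\ln(z/u)-z+u,&z/r^2\le u\le z,\\\Lambda z-(r^2-1)u,&u\le z/r^2.\end{cases}$$

This function is convex. It is continuously differentiable because the maximizer is unique. On the half-plane $\eta>-\rho/r^2$, set

$$g(\xi,\eta)=\rho^2\,\psi(1+r^2\eta/\rho,\ \xi/\rho).$$

The point $c$ corresponds to $z=u=1$, so $g(c)=0$ and $\nabla g(c)=0$. Both $a$ and $b$ lie in the third region, where $g$ is affine.

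The Hessian of $g$ vanishes outside the middle region. In that region, for $\eta\ge0$ we have $z\ge1$, and so

$$g_{\eta\eta}=r^4/z\le r^4,\qquad g_{\xi\xi}=(z/u)^2/z\le r^4 .$$

The Hessian is positive semidefinite with trace at most $2r^4$. Hence $B_g(x,y)\le r^4\|x-y\|^2$ on $\{\eta\ge0\}$. By (3.2), (A2) holds with $\sigma_2=3r^4=\kappa$.

We have $g(a)=\Lambda\rho^2$ and $g(b)\ge\Lambda r^2\rho$. So (3.1) gives $B(a,c)=r^2\le B(a,b)$ and

$$\Gamma\ge\frac{r^3\Lambda}{2\sqrt{1+\Lambda}}=\Omega\big(\kappa^{3/4}\sqrt{\log\kappa}\big).$$

*Case (A3).* Let $r=\rho=(\kappa/5)^{1/4}$, and define

$$\chi(t)=\max_{0\le\lambda\le1}\{\lambda t+\lambda(1-\lambda)\}.$$

This function is convex, nondecreasing and continuously differentiable. It equals $0$ for $t\le-1$ and $t$ for $t\ge1$, and it satisfies $\chi(t)-t=\chi(-t)$. For $h\ge1$,

$$\chi(t-h)\le\max_{\lambda\in\mathbb R}\{\lambda t-h\lambda^2\}=t^2/(4h). \tag{3.3}$$

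Set $g=\chi\circ\ell$, where $\ell(\xi,\eta)=r^2+r^5\eta-2r^3\xi$. Since $\ell(a),\ell(b)\ge1$, the tangent plane of $g$ at both $a$ and $b$ is $\ell$. Since $\ell(c)\le-r^4$, the tangent plane at $c$ is zero.

Let $x=(\xi,\eta)$ lie in the triangle $abc$, so that $0\le\eta\le(r-\xi)/r$. By (3.3),

$$B_g(x,a)=B_g(x,b)=\chi(-\ell(x))\le\chi(2r^3\xi-r^2)\le r^4\xi^2,$$

$$B_g(x,c)=\chi(\ell(x))\le\chi\big(3r^4(r-\xi)-r^4\big)\le\tfrac94r^4(r-\xi)^2 .$$

By (3.2), (A3) holds with $\sigma_2=5r^4=\kappa$. Finally, $g(a)=r^2$ and $g(b)\ge r^5$. So (3.1) gives $B(a,c)=2r^2=B(a,b)$ and $\Gamma\ge r^5/2=\Omega(\kappa^{5/4})$. □

**Remark 3.3 (Euclidean seeding).** Take the instance of Lemma 3.1 with $f_0(u)=u^2$, $(c,a,b)=(-1,0,1)$ and $\phi(v)=v^2$. Keep its sampling, which is Euclidean, but measure costs with $\phi(v)=\kappa v^2$. The bound on $J_{\rm OPT}$ is unchanged, while a missed $z_i$ costs $\kappa$ times more. So Euclidean k-means++ has ratio $\Omega(\kappa\log K)$ under (A1), and BREG++ is better in the worst case by a factor of order $\kappa^{1/4}$.

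## 4 Implications

### 4.1 Information Theoretic Clustering

Let $B(x,y)=\sum_i\big(x_i\ln(x_i/y_i)-x_i+y_i\big)$ be the unnormalized KL divergence, and let $\mathcal X\subset[\gamma,1]^d$. We may take $\kappa=1/\gamma$, so [15] gives $O(\gamma^{-2}\log K)$. Applying Lemma 2.4 directly gives an exponentially better dependence on $1/\gamma$.

The proof compares KL with the Hellinger distance, a standard device that Chaudhuri and McGregor [6] used to design a clustering algorithm. Here it enters only the analysis.

**Theorem 4.1.** *For the KL divergence on $[\gamma,1]^d$, BREG++ satisfies*

$$E[J]\le8\big(2+\ln(1/\gamma)\big)(\ln K+2)\,J_{\rm OPT}.$$

*For $\gamma\le1/4$ and $K\ge3$, an instance in $[\gamma,1]^K$ attains this bound up to an absolute constant factor.*

*Proof.* Put $L=2+\ln(1/\gamma)$ and $h(x,y)=\sum_i(\sqrt{x_i}-\sqrt{y_i})^2$. The inequality $\ln t\ge1-1/t$, applied at $t=\sqrt{x_i/y_i}$, gives $h\le B$.

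For scalars $y\ne c$ in $[\gamma,1]$ and $v=\ln(y/c)$,

$$\Big(\frac{\partial\sqrt{B(y,c)}}{\partial\sqrt y}\Big)^2=\frac{v^2}{v-1+e^{-v}}\le2+v_+\le L .$$

For $v<0$, the first inequality follows from $e^{-v}\ge1-v+v^2/2$. For $v>0$, it is equivalent to $v-2+(2+v)e^{-v}\ge0$, whose left side vanishes at 0 and is increasing.

Integrating in each coordinate and applying Minkowski's inequality, we get

$$\sqrt{B(y,c)}\le\sqrt{B(x,c)}+\sqrt{L\,h(x,y)} .$$

So Lemma 2.4 applies with $p=1$ and $R=Q=Lh$. Setting $c=x$ also shows that $B\le Lh$. Since $h$ is a squared Euclidean distance between the vectors of square roots,

$$E\,h(x,y)\le2E\,h(x,\mu)\le2j .$$

Thus $S$, $E\,R$ and $E\,Q$ are each at most $2Lj$, and Lemma 2.5 applies with $\alpha=8L$.

For the lower bound, take $a=(\frac12,\frac12)$, $b=(1-\gamma,\gamma)$ and $c=(\gamma,1-\gamma)$. Then

$$B(a,b)=B(a,c),\qquad B(b,a)\le\ln2,\qquad B(b,c)=(1-2\gamma)\ln\frac{1-\gamma}{\gamma}.$$

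Apply Lemma 3.1 with $\phi(v)=v\ln v$, $\nu_0=\frac12$ and $\nu_1=1$. □

### 4.2 Co-clustering and Tensor Clustering

A clustering $\mathcal C=(\mathcal C_1,\dots,\mathcal C_m)$ of an order-$m$ tensor partitions the indices of mode $i$ into $k_i$ groups. This divides the tensor into blocks. The cost $J(\mathcal C)$ is the sum of the scalar divergences from the entries to their block means. Let $J_i$ be the cost of using $\mathcal C_i$ alone, with every index of the other modes in its own group. Minimizing $J_i$ is a Bregman k-means problem on the slices of the tensor.

As in [15, (5.9)], assume that (1.1) holds whenever $x$ is an entry and $y$ lies in the interval $I$ spanned by the entries.

**Theorem 4.2.** *Every clustering satisfies $J(\mathcal C)\le2\sqrt\kappa\sum_{i=1}^mJ_i$. If (1.1) holds on all of $I\times I$ and each mode is clustered by BREG++, then, with $K=\max_ik_i$,*

$$E[J(\mathcal C)]\le16\,m\,\kappa^{5/4}(\ln K+2)\,J_{\rm OPT}.$$

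*Proof.* Let $x$ be an entry, and let $y\in I$ with $\Delta=y-x\ne0$. The function $F(t)=B(x,x+t\Delta)$ is nondecreasing, so $F(t)\le\min\{\sigma_2\Delta^2t^2,F(1)\}$ on $[0,1]$. The derivative of $(f(x+t\Delta)-f(x))/t$ is $F(t)/t^2$. Hence

$$(f'(y)-f'(x))\Delta=F(1)+\int_0^1\frac{F(t)}{t^2}\,dt\le2|\Delta|\sqrt{\sigma_2F(1)},$$

where we split the integral at $\sqrt{F(1)/\sigma_2}/|\Delta|\le1$. Therefore

$$(f'(x)-f'(y))^2\le4\sigma_2B(x,y). \tag{4.1}$$

Fix a block, and let $X$ be a uniformly random entry of it. Its $m$ indices are independent. Let $\mu=E\,X$, let $\mu_i$ be the average of $X$ over the $i$th index only, and put $\beta=\sum_iE\,B(X,\mu_i)$.

The Efron–Stein inequality [9] states that a function $Z$ of independent variables satisfies $\operatorname{Var}Z\le\sum_iE(Z-Z_i)^2$ whenever each $Z_i$ is a function of the variables other than the $i$th. With (1.1) and (4.1), it gives $\operatorname{Var}X\le\beta/\sigma_1$ and $\operatorname{Var}f'(X)\le4\sigma_2\beta$. Thus

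$$E\,B(X,\mu)\le E[B(X,\mu)+B(\mu,X)]=\operatorname{Cov}(X,f'(X))\le2\sqrt\kappa\,\beta .$$

Multiplying by the block size and summing over blocks proves the first claim.

By (2.1), refining a partition cannot increase its cost. So the minimum of each $J_i$ is at most the optimal tensor cost $J_{\rm OPT}$. The second claim now follows from Remark 2.8 and Theorem 2.6. □
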